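\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{proposition}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title[A greedy proof of duality for the worst case value at risk]
{A greedy proof of the duality for the worst case value at risk with known covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Franke and Stolz proved a duality theorem for joint distributions with given marginals and covariance, which yields bounds on the worst case Value at Risk of a sum. We give a short elementary proof of their theorem. Scenarios are chosen one at a time, and a limit of their empirical distributions is shown to be optimal. Apart from basic measure theory, only Helly's selection theorem is used. In particular, the proof needs no separation or minimax theorem, and it does not rely on the Kantorovich duality.
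\end{abstract}

\maketitle

\section{Introduction}

The risk of a sum of two losses depends on their joint distribution, which is usually much harder to estimate than the two marginals and the covariance. A cautious response is to report the worst Value at Risk among all joint distributions that agree with these data. Franke and Stolz \cite{FS} showed that the underlying optimization problem has an optimal solution, and that its value equals that of a dual problem. Every feasible point of the dual problem certifies a bound, and by their theorem these bounds come arbitrarily close to the truth.

The purpose of this note is to prove that theorem, under its original hypotheses, by a direct construction. There are two steps. First, we express the constraints by countably many inequalities for bounded continuous functions. For the covariance this is possible because, once the marginals are fixed, it is pinned down by \emph{upper} bounds on the means of $(x+y)^2$ and $(x-y)^2$, and upper bounds survive truncation. Second, we choose points of the plane one after another, each time penalizing the inequalities that the earlier points violate on average. Expanding a square shows that the resulting empirical distribution nearly satisfies the inequalities, at a cost hardly above the dual value. One passage to the limit then gives feasibility, attainment and the absence of a duality gap together.

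Let us compare this with the existing arguments. The proof in \cite{FS} rests on duality theorems for linear programs in paired topological vector spaces. It has to verify that a certain cone is closed in a weighted weak topology, and it solves two auxiliary transport problems to obtain a feasible measure. A shorter route, taken by Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} for martingale constraints and by Zaev \cite[Thm.~2.1]{Zaev} for general linear constraints and continuous costs, has three parts: the Kantorovich duality for unbounded costs, the compactness of the set of couplings together with the continuity of the constraints on it, and a minimax theorem. For finitely many bounded constraints, Moameni and Temgoua \cite[Lemmas 2.1 and 2.3]{MT} use the Fenchel--Moreau theorem for the third part. The Kantorovich duality has short proofs of its own, such as those of Edwards \cite{Edwards} and of Savar\'e and Sodini \cite{SS}, based on the Hahn--Banach and the Fenchel--Moreau theorem respectively. Of all these tools, we keep only the extraction of a weakly convergent subsequence.

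The ideas we use instead have a history. Closest in aim is the paper of Korman, McCann and Seis \cite{KMS}, who replace the Hahn--Banach theorem by a quadratic penalty to prove duality for transport with capacity constraints. They solve the penalized problem and use its Euler--Lagrange conditions, neither of which is needed here. Our rule for choosing points, and its one-step estimate, go back to Blackwell's approachability theorem \cite{Blackwell}. With a cost term included, the method is known as drift-plus-penalty; see Neely \cite[Sec.~II]{Neely}. There each step is compared with a feasible primal solution, whereas we compare it with the dual value. That such iterations can prove minimax theorems is familiar from matrix games, see Freund and Schapire \cite{FrSch}. Finally, the use of two nonnegative functions to control a signed one imitates the usual derivation of dominated convergence from Fatou's lemma. Our contribution is to combine these devices into a complete proof of the theorem of \cite{FS}.

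\section{Worst case bounds from marginals and a covariance}

Let $P$ and $Q$ be Borel probability measures on $\R$, the distributions of two losses. We write $\mu(h)$ for the integral of a function $h$ with respect to a measure $\mu$, so that for instance $\mu(xy)=\iint xy\,\mu(dx,dy)$. Let $\M(P,Q)$ be the set of probability measures on $\R^2$ with marginals $P$ and $Q$. If $P$ and $Q$ have finite second moments, prescribing the covariance amounts to restricting attention to
$$\M(P,Q,k):=\{\mu\in\M(P,Q):\ \mu(xy)=k\}$$
for some $k\in\R$. The worst case Value at Risk at level $p$ is
$$\inf\Big\{s\in\R:\ \inf_{\mu\in\M(P,Q,k)}\mu\{x+y<s\}\ge p\Big\}.$$
The inner problem is to minimize $\mu(\ell)$, where $\ell$ is the indicator of an open half-plane and hence is bounded and lower semicontinuous.

To state the dual problem, let $S(\R)$ be the space of continuous functions $f:\R\to\R$ for which $f(x)/(x^2\vee1)$ is bounded. Let $\U(\ell)$ be the set of all $(f,g,\alpha)\in S(\R)\times S(\R)\times\R$ such that
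$$f(x)+g(y)+\alpha xy\le\ell(x,y)\qquad\text{for all }x,y\in\R.$$

\begin{theorem}[{Franke and Stolz \cite[Thm.~2.1]{FS}}]\label{main}
Let $\ell:\R^2\to\R$ be bounded and lower semicontinuous, let $P$ and $Q$ have finite second moments, and let
\begin{equation}\label{range}
\inf_{\mu\in\M(P,Q)}\mu(xy)\ \le\ k\ \le\sup_{\mu\in\M(P,Q)}\mu(xy).
\end{equation}
Then
\begin{equation}\label{duality}
\inf_{\mu\in\M(P,Q,k)}\mu(\ell)=\sup_{(f,g,\alpha)\in\U(\ell)}\big(P(f)+Q(g)+\alpha k\big),
\end{equation}
and the infimum is attained.
\end{theorem}

\begin{remark}
The endpoints in \eqref{range} are allowed, and they will need no separate treatment. Condition \eqref{range} is used only to see that the supremum in \eqref{duality} is finite. That $\M(P,Q,k)$ is nonempty comes out of the construction.
\end{remark}

For heavy-tailed marginals, Franke and Stolz state the following variant and omit its proof. Our argument covers it with one small change, given at the end of Section \ref{proof}. The case $\kappa=0$, $k=0$ is the Kantorovich duality for $\ell$.

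\begin{theorem}[{\cite[Thm.~2.3]{FS}}]\label{variant}
Let $\kappa:\R^2\to\R$ be bounded and continuous. If $xy$ is replaced throughout by $\kappa(x,y)$, and $S(\R)$ by the space of bounded continuous functions, then Theorem \ref{main} holds without any moment assumption.
\end{theorem}

\section{Proof of Theorem \ref{main}}\label{proof}

The one result we quote is Helly's selection theorem for tight sequences in the plane, see \cite[Thm.~29.3]{Billingsley}.

\begin{proposition}\label{helly}
Let $(\mu_n)$ be a sequence of probability measures on $\R^2$ which is tight, that is,
$\lim_{r\to\infty}\limsup_{n\to\infty}\mu_n\{x^2+y^2\ge r\}=0$.
Then some subsequence $(\mu_{n_i})$ converges weakly to a probability measure $\mu$, that is, $\mu_{n_i}(h)\to\mu(h)$ for every bounded continuous $h$.
\end{proposition}

Write $t_+=t\vee0$, $t_+^2=(t_+)^2$ and $m=P(x^2)+Q(y^2)$. A \emph{ramp} is a function $\varphi(t)=(at+b)_+\wedge1$ with $a,b\in\mathbb{Q}$. By \emph{test functions} we mean the following countably many bounded continuous functions on $\R^2$, each taken with the upper and with the lower signs:
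\begin{gather}
\pm\big(\varphi(x)-P(\varphi)\big),\quad \pm\big(\varphi(y)-Q(\varphi)\big)\qquad(\varphi\text{ a ramp}),\label{test1}\\
\big((x\pm y)^2\wedge r\big)-(m\pm2k)\qquad(r=1,2,\dots).\label{test2}
\end{gather}
The first lemma says that they capture the constraints.

\begin{lemma}\label{limit}
Let $\mu_n$ be probability measures on $\R^2$ with $\limsup_n\mu_n(h)\le0$ for every test function $h$. Then a subsequence converges weakly to some $\mu\in\M(P,Q,k)$.
\end{lemma}

\begin{proof}
If $x^2+y^2\ge r$, then $(x+y)^2\ge r$ or $(x-y)^2\ge r$. So \eqref{test2} and Markov's inequality give
$$\limsup_{n}\mu_n\{x^2+y^2\ge r\}\le\frac{(m+2k)+(m-2k)}{r}=\frac{2m}{r}.$$
By Proposition \ref{helly} a subsequence has a weak limit $\mu$, and $\mu(h)\le0$ for all test functions $h$. By \eqref{test1}, the marginals of $\mu$ agree with $P$ and $Q$ on ramps. Each $1_{(q,\infty)}$ with $q\in\mathbb{Q}$ is an increasing limit of ramps, so $\mu\in\M(P,Q)$. Letting $r\to\infty$ in \eqref{test2}, we now obtain by monotone convergence
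$$m\pm2\mu(xy)=\mu\big((x\pm y)^2\big)\le m\pm2k$$
for both signs. Hence $\mu(xy)=k$.
\end{proof}

The second lemma is the greedy construction.

\begin{lemma}\label{greedy}
Let $D\in\R$, and let $h_1,\dots,h_n$ be real functions on $\R^2$ such that $\sum_jh_j^2\le1$ and
\begin{equation}\label{hyp}
\inf_{z\in\R^2}\Big(\ell(z)+\sum_{j=1}^n\lambda_jh_j(z)\Big)\le D\qquad\text{for all }\lambda_1,\dots,\lambda_n\ge0.
\end{equation}
Then there is a finitely supported probability measure $\mu_n$ with
\begin{equation}\label{key}
\mu_n(\ell)+n\sum_{j=1}^n\mu_n(h_j)_+^2\le D+\frac2n.
\end{equation}
\end{lemma}

\begin{proof}
For a finite sum $\nu$ of unit point masses, put
$$E(\nu):=\nu(\ell)+\frac1n\sum_{j=1}^n\nu(h_j)_+^2 .$$
Since $(s+t)_+^2\le(s_++t)^2=s_+^2+2s_+t+t^2$, adding a unit mass at $z$ gives
$$E(\nu+\delta_z)\le E(\nu)+\Big[\ell(z)+\sum_{j=1}^n\frac2n\,\nu(h_j)_+\,h_j(z)\Big]+\frac1n .$$
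By \eqref{hyp} we can choose $z$ so that the bracket is at most $D+1/n$. Starting from $\nu=0$ and doing this $n^2$ times, we reach a measure $\nu$ of mass $n^2$ with $E(\nu)\le n^2(D+2/n)$. Division by $n^2$ gives \eqref{key} for $\mu_n:=\nu/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $D$ be the supremum in \eqref{duality}. The triple $(\inf\ell,0,0)$ shows that $D\ge\inf\ell$. For $(f,g,\alpha)\in\U(\ell)$ and $\mu\in\M(P,Q)$, integration gives
\begin{equation}\label{weak}
P(f)+Q(g)+\alpha\,\mu(xy)\le\mu(\ell)\le\sup\ell .
\end{equation}
As $\M(P,Q)$ is convex, the numbers $\mu(xy)$ form an interval, and by \eqref{range} its closure contains $k$. Hence $D\le\sup\ell$, and $D$ is finite. Also by \eqref{weak}, $D\le\mu(\ell)$ for every $\mu\in\M(P,Q,k)$. It remains to find one such $\mu$ with $\mu(\ell)\le D$.

Let $\V$ be the vector space of functions $v(x,y)=f(x)+g(y)+\alpha xy$ with $f,g\in S(\R)$, $\alpha\in\R$ and $P(f)+Q(g)+\alpha k=0$. If a constant $c$ satisfies $c\le\ell+v$, then $(c-f,-g,-\alpha)$ belongs to $\U(\ell)$ and has the value $c$ in \eqref{duality}. Therefore
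\begin{equation}\label{cheap}
\inf(\ell+v)\le D\qquad\text{for all }v\in\V .
\end{equation}
Every test function is bounded above by a member of $\V$. Indeed, those in \eqref{test1} belong to $\V$, and those in \eqref{test2} are at most
$$\big(x^2-P(x^2)\big)+\big(y^2-Q(y^2)\big)\pm2(xy-k)\in\V .$$

Enumerate the test functions as $h_1,h_2,\dots$, multiplying each by a positive constant so that $|h_j|\le2^{-j}$. Then \eqref{cheap} implies \eqref{hyp} for every $n$, and Lemma \ref{greedy} yields probability measures $\mu_n$ with
$$\mu_n(\ell)\le D+\frac2n\qquad\text{and}\qquad\mu_n(h_j)_+^2\le\frac{D+2-\inf\ell}{n}\quad(j\le n).$$
By Lemma \ref{limit}, a subsequence $(\mu_{n_i})$ converges weakly to some $\mu\in\M(P,Q,k)$. Since $\ell$ is bounded and lower semicontinuous, it is the increasing limit, as $r\to\infty$, of the bounded Lipschitz functions $\ell_r(z):=\inf_w\big(\ell(w)+r|z-w|\big)$. We have $\mu(\ell_r)=\lim_i\mu_{n_i}(\ell_r)\le D$ for each $r$, and so $\mu(\ell)\le D$ by monotone convergence.
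\end{proof}

\begin{proof}[Proof of Theorem \ref{variant}]
Make the stated replacements in the definition of $\V$, and use the two functions $\pm(\kappa-k)\in\V$ in place of \eqref{test2}. Only the proof of Lemma \ref{limit} changes. Since $(|t|-r)_+\wedge1$ is a sum of two ramps, \eqref{test1} gives
$$\limsup_n\mu_n\{|x|\vee|y|\ge r+1\}\le P\{|x|>r\}+Q\{|y|>r\},$$
so $(\mu_n)$ is tight. A weak limit $\mu$ of a subsequence has marginals $P$ and $Q$ as before, and $\pm(\mu(\kappa)-k)\le0$ gives $\mu(\kappa)=k$.
\end{proof}

\end{document}
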